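\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cone}{{\textnormal{cone}}}
\newcommand{\plug}{{\textnormal{plug}}}
\newcommand{\hist}{{\textnormal{hist}}}
\newcommand{\I}{\mathcal I}

\title{Minimax-Optimal Location Tests with Noisy Proxies\\ and a Positive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study tests for a mean shift that acts only when a latent binary variable equals one, given a proxy of unknown accuracy and a positive control outcome. For this model of single-cell CRISPR screens, Deutsch and Katsevich found the Pitman efficiency $\psi^2$ of the proxy-weighted test and used the control to reach $\max(1,\psi^2)$. We ask how much power any test can have, and how much of it must be lost because the accuracy is unknown. For the first question, we give a finite-sample formula for the Neyman--Pearson envelope. With a nonzero control effect, its efficiency strictly exceeds $\max(1,\psi^2)$ unless the proxy determines the latent variable, and a test of exact level attains it for every proxy distribution. For the second question, we consider proxies whose calibration curve has bounded variation. With $n$ observations, level $\alpha$ and control effect $\nu$, the minimax loss of power has order
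\[
\sqrt{\log(1/\alpha)}\,\big/\,\{\log(1/\alpha)+n\nu^2\}^{2/3}
\]
once $n$ exceeds a constant multiple of $\log^3(1/\alpha)$. One exact test attains this order without knowing $\nu$. At a fixed level and a fixed nonzero control effect, the optimal loss is therefore of order $n^{-2/3}$.
\end{abstract}

\section{Introduction}

\subsection{Problem setup}

In a single-cell CRISPR screen, a perturbation takes effect in only some of the cells that receive it. The analyst cannot see which ones, but often has two clues. One is a score computed from the cell's expression profile \citep{Jiang}. The other is the expression of a gene already known to respond. \citet{DK} describe this situation by i.i.d.\ copies of
\begin{equation}\label{eq:model}
Z\sim\textnormal{Ber}(\varphi);\qquad Y\mid Z\sim N(\mu Z,1);\qquad Y'\mid Z\sim N(\nu Z,1);\qquad \gamma\mid Z\sim F_Z,
\end{equation}
where $Y$, $Y'$ and $\gamma\in[0,1]$ are independent given the unobserved $Z$. The outcome is $Y$, the proxy is $\gamma$, and the positive control is $Y'$ (our $\nu$ is their $\mu'$). Setting $\nu=0$ amounts to having no control. From $n$ observations we test $H_0:\mu=0$ against $H_1:\mu>0$, with unknown nuisance parameter $P=(\varphi,F_0,F_1,\nu)$ and $\varphi>0$. Throughout,
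\[
0<\alpha\le 1/4,\qquad z=z_{1-\alpha},\qquad \ell=\log(1/\alpha),\qquad \bm X=(\gamma_i,Y_i')_{i\le n}.
\]

Any vector of nonnegative weights $\bm v=\bm v(\bm X)$ defines a test
\begin{equation}\label{eq:linear}
\phi_{\bm v}=\ind\big(\ip{\bm v}{\bm Y}>z\|\bm v\|\big),
\end{equation}
where a zero vector is replaced by the vector of ones. Under $H_0$ we have $\bm Y\mid\bm X\sim N(0,I_n)$, so this test has size exactly $\alpha$. The main result of \citet[Proposition~2]{DK} is that the \emph{weighted} test ($v_i=\gamma_i$) has Pitman efficiency
\[
\psi^2=\E[\gamma\mid Z=1]^2/\E[\gamma^2]
\]
relative to the \emph{naive} test ($v_i=1$). Their likelihood-based refinement has the same efficiency. Their adaptive tests use the control to choose between weighting and not weighting, which gives $\max(1,\psi^2)$.

We extend the comparison from two tests to all tests, and address two questions. (1) What power could an oracle who knows $P$ and $\mu$ achieve? (2) How close to the oracle can a test come without that knowledge? Let $\beta^*(P,\mu)$ be the largest value of $\E_{P,\mu}[\phi]$ among tests with $\E_{P,0}[\phi]\le\alpha$. We judge a test by its \emph{shortcoming} over all signal strengths,
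\[
\Sh(\phi;P)=\sup_{\mu>0}\big\{\beta^*(P,\mu)-\E_{P,\mu}[\phi]\big\}.
\]
Our main result, Theorem~\ref{thm:main}, determines the minimax shortcoming up to constants, jointly in $n$, $\alpha$ and $\nu$.

\subsection{Related work}

The closest work is \citet{DK}, to whom we owe the model, the use of a positive control, and the argument for validity by conditioning. Weighting by the probability of compliance is known to be efficient in instrumental variable analysis \citep{JB}, and \citet{CS} study cross-fitted estimates of such weights. There the treatment received is observed, whereas $Z$ is never observed here. Secondary outcomes have been used to sharpen inference under noncompliance by \citet{MP}. \citet{Kania} study Gaussian testing with predictions of unknown accuracy. Their criterion is the order of the separation radius, which does not distinguish among the tests considered here.

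Shortcoming is a classical criterion. It can vanish as $\alpha\to0$ for likelihood ratio tests in exponential families \citep{K78} and for goodness-of-fit tests \citep{IKL}, although at a fixed level no test is powerful in all directions \citep{Janssen}. \citet{K81} found the rate $\ell^{3/2}/n$ for locally most powerful tests in curved exponential families, and our Proposition~\ref{prop:envelope} is a finite-sample analogue for model~\eqref{eq:model}. The principle that a small error in an efficient statistic costs only its square in power appears in \citet{BCZ}. We also borrow cone tests from \citet{Bartholomew}, the $n^{-2/3}$ risk of least squares under a variation constraint from work such as \citet{MvdG}, and hypercube priors and second-moment bounds from minimax testing \citep{IS}. What we add is the attainment of the envelope with latent labels and, chiefly, matching upper and lower bounds on the power lost in learning the weights.

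\section{Comparing the naive and weighted tests with the power envelope}

Define the calibration curve $\pi(\gamma)=\Prob[Z=1\mid\gamma]$. By Bayes' rule,
\[
w\equiv\Prob[Z=1\mid\gamma,Y']=\omega(\pi(\gamma),\nu,Y'),\quad\text{where}\quad
\omega(p,t,y)=\frac{p\,e^{ty-t^2/2}}{1-p+p\,e^{ty-t^2/2}}.
\]
Write $\cos(\bm v,\bm w)=\ip{\bm v}{\bm w}/(\|\bm v\|\|\bm w\|)$, with value $1$ if $\bm w=0$, and put
\[
\psi_*^2=\E[w^2]/\varphi^2,\qquad \psi_\gamma^2=\E[\pi(\gamma)^2]/\varphi^2,\qquad \delta_n=(\ell+\log n)^{3/2}/n.
\]
The proofs of the numbered results are in Appendix~\ref{sec:proofs}.

\begin{proposition}\label{prop:envelope}
Suppose $\varphi\ge\varphi_0>0$. There is a constant $C$, depending only on $\varphi_0$, such that for all $n$, $\alpha$ and $\mu>0$,
\begin{equation}\label{eq:envelope}
\big|\beta^*(P,\mu)-\Phi(\sqrt n\,\mu\varphi\psi_*-z)\big|\le C\delta_n.
\end{equation}
Moreover, every test of the form~\eqref{eq:linear} satisfies
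\begin{equation}\label{eq:cosine}
\Sh(\phi_{\bm v};P)\le(z+2)\,\E[1-\cos(\bm v,\bm w)]+C\delta_n.
\end{equation}
\end{proposition}

Taking $\mu=h/\sqrt n$ shows that $\psi_*^2$ is the largest Pitman efficiency that any test can have relative to the naive test, as the theory of score tests would suggest. We have $\E[w\mid\gamma]=\pi(\gamma)$, $\E[\pi(\gamma)]=\varphi$ and $\E[\gamma\mid Z=1]=\E[\gamma\pi(\gamma)]/\varphi$. The inequalities of Jensen and Cauchy--Schwarz thus give
\begin{equation}\label{eq:chain}
\psi_*^2\ \ge\ \psi_\gamma^2\ \ge\ \max(1,\psi^2).
\end{equation}
The second inequality is the gain from recalibrating the proxy. It is strict unless $\pi(\gamma)$ is constant or proportional to $\gamma$. The first is the gain from treating the control as evidence about each individual cell. It is strict when $\nu\ne0$ and $\Prob[0<\pi(\gamma)<1]>0$, since $w$ then varies with $Y'$.

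The gap can be large. Comparing $w$ with the best linear predictor of $Z$ from $Y'$ yields
\[
\psi_*^2\ge1+\frac{\nu^2(1-\varphi)^2}{1+\nu^2\varphi(1-\varphi)}.
\]
For $\varphi=0.3$ and $\nu=2$ this exceeds $2$. If the proxy is uninformative, the earlier tests have efficiency at most $1$ and so need more than twice as many cells as the oracle.

\section{Optimal testing when proxy accuracy is unknown}

We first show that the efficiency $\psi_*^2$ can be reached for every proxy distribution (Section~\ref{sec:hist}). We then find the best possible uniform rate of approach to the envelope (Section~\ref{sec:minimax}).

\subsection{Attaining the envelope with a positive control}\label{sec:hist}

When $\nu\neq0$, the control identifies everything that enters $w$, because
\[
f(\gamma)\equiv\E[Y'\mid\gamma]=\nu\pi(\gamma),\qquad \E[Y']=\varphi\nu,\qquad \E[Y'^2]-1=\varphi\nu^2.
\]
Let $\bar Y'$ be the sample mean of the control and $\tilde\nu=(n^{-1}\sum_iY_i'^2-1)/\bar Y'$. Split $[0,1]$ into $2^{\lfloor(\log_2n)/2\rfloor}$ equal intervals, and let $\tilde f_i$ be the average of the $Y_j'$ whose proxies share an interval with $\gamma_i$. With $\clip$ denoting truncation to $[0,1]$, let $\phi_\hist$ be the test~\eqref{eq:linear} with weights
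\[
v_i=\omega\big(\clip(\tilde f_i/\tilde\nu),\tilde\nu,Y_i'\big).
\]

\begin{proposition}\label{prop:hist}
The test $\phi_\hist$ has size exactly $\alpha$ for all $n$ and $P$. For every fixed $\alpha$ and every fixed $P$ with $\nu\ne0$, we have $\Sh(\phi_\hist;P)\to0$. In particular, its Pitman efficiency relative to the naive test is $\psi_*^2$.
\end{proposition}

No condition is placed on $F_0$ or $F_1$, but the convergence cannot be uniform in them for any test. To see this, let $\gamma$ be uniform and let $\pi$ be the indicator of a randomly chosen half of $2B$ equal intervals. Each such model has $\varphi=1/2$ and $\psi_*^2=2$. As $B\to\infty$ with $n$ fixed, the proxies fall in distinct intervals with probability tending to one. The averaged law of the sample then converges in total variation to the law in which $\gamma$ is independent of $Z$, where $\psi_*^2<2$. By~\eqref{eq:envelope}, at fixed $\alpha$ and $\nu$ the worst-case shortcoming of any valid test stays bounded away from zero as $n\to\infty$.

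\subsection{The minimax price of unknown proxy accuracy}\label{sec:minimax}

A uniform guarantee therefore requires some limit on the oscillation of $\pi$. Fix $\varphi_0\in(0,1/2]$, $V\ge1$ and $K>0$. For $|\nu|\le K$, let $\mathcal P_\nu$ consist of all $P$ with control effect $\nu$ such that
\begin{equation}\label{eq:class}
\varphi\ge\varphi_0\quad\text{and}\quad\pi\text{ has a version with total variation at most }V.
\end{equation}
The second condition allows jumps. It holds whenever $F_1$ and $F_0$ have a monotone likelihood ratio in either direction, and so covers the whole Beta family simulated by \citet{DK}.

\subsubsection{Construction of the test}

Relabel the observations so that $\gamma_1\le\dots\le\gamma_n$, breaking ties by the original index. With $\kappa=4V/\varphi_0$, define the closed convex cones
\[
\mathcal C_d=\Big\{\bm v\in[0,\infty)^d:\ \sum_{i<d}|v_{i+1}-v_i|\le\frac\kappa d\sum_{i\le d}v_i\Big\},\qquad
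\mathcal S_d=\{\bm v\in\mathcal C_d:\|\bm v\|=1\}.
\]
When the control is weak, we let the outcome choose the weights:
\[
\phi_\cone=\ind\Big(\max_{\bm v\in\mathcal S_n}\ip{\bm v}{\bm Y}>q\Big).
\]
Here $q$ is the $1-\alpha$ quantile of the maximum under $N(0,I_n)$. The maximum has no atoms, since it increases strictly along the direction $(1,\dots,1)$.

When the control is strong, we estimate $\bm w$ in three steps.
\begin{enumerate}
\item If $\bar Y'<0$, replace $\bm Y'$ by $-\bm Y'$. Set $\hat\nu=\tilde\nu+(n\bar Y'^2)^{-1/3}$.
\item Project the odd-indexed and even-indexed subvectors of $\bm Y'$ separately onto the cones of matching dimension. Let $\hat f_i$ be the fitted value at the neighboring index $i'$, where $i'=i+1$ for $i<n$ and $n'=n-1$.
\item Let $\phi_\plug$ be the test~\eqref{eq:linear} with weights $\hat w_i=\omega(\clip(\hat f_i/\hat\nu),\hat\nu,Y_i')$.
\end{enumerate}
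The upward shift in Step~1 makes $\hat\nu\ge\nu$ likely. Clipping then does no harm, even if the error in $\tilde\nu$ is much larger than $\nu$ itself. Our final test is
\[
\phi^*=\begin{cases}\phi_\plug&\text{if }n\bar Y'^2\ge4\ell,\\ \phi_\cone&\text{otherwise.}\end{cases}
\]
The choice depends only on $\bm X$, so $\phi^*$ has size exactly $\alpha$ for every $P$, whether or not~\eqref{eq:class} holds.

\subsubsection{Optimality of the test}

\begin{theorem}\label{thm:main}
There are positive constants $c,C,C_0$, depending only on $(\varphi_0,V,K)$, such that the following holds for all $\alpha\le1/4$, $n\ge C_0\ell^3$ and $|\nu|\le K$. Put
\[
r_n=\frac{\sqrt\ell}{(\ell+n\nu^2)^{2/3}}.
\]
\begin{enumerate}
\item[(a)] $\sup_{P\in\mathcal P_\nu}\Sh(\phi^*;P)\le Cr_n$. For $\nu=0$, the same bound holds for $\phi_\cone$.
\item[(b)] Every test $\phi$ with $\sup_{P\in\mathcal P_\nu}\E_{P,0}[\phi]\le\alpha$ satisfies $\sup_{P\in\mathcal P_\nu}\Sh(\phi;P)\ge cr_n$. This remains true if $\phi$ may depend on $\nu$ and the class is reduced to models with $\varphi=1/2$, uniform $\gamma$, and increasing $1$-Lipschitz $\pi$.
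\end{enumerate}
\end{theorem}

For fixed $\alpha$ and $\nu\ne0$, which is the setting of \citet{DK}, the minimax shortcoming has order $n^{-2/3}$. By contrast, the shortcoming of their tests does not tend to zero when either inequality in~\eqref{eq:chain} is strict.

With no control, the minimax shortcoming has order $\ell^{-1/6}$ however large $n$ is. Full adaptation is thus impossible at a fixed level, but its price vanishes as the level decreases. For instance, suppose $\psi_\gamma>\max(1,\psi)$, and take $\mu=z/(\sqrt n\,\varphi\lambda)$ with $\lambda$ strictly between these two numbers. As $n\to\infty$ and then $\alpha\to0$, the power of $\phi_\cone$ tends to one, while the powers of the naive and weighted tests tend to zero.

Between these cases, the control improves the order of the minimax shortcoming exactly when $n\nu^2/\ell\to\infty$. To improve the rate, a positive control must therefore be well past significance at the level used for the outcome.

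\section{Discussion}

Both of our questions have explicit answers. The power available in model~\eqref{eq:model} is governed by $\psi_*^2$, the normalized second moment of the posterior probability that the perturbation worked. With a positive control, an exact test reaches this efficiency for arbitrary proxies. Under bounded variation, the unavoidable loss of power has order $r_n$, and one test attains that order for every control effect in $[-K,K]$.

Several matters remain open. We have not tracked the constants or run simulations, and $\ell^{-1/6}$ decays slowly, so the bound without a control is not a numerical guarantee at conventional levels. The range $n<C_0\ell^3$ is not covered, and the power guarantee for $\phi^*$ uses the tuning constant $\kappa$. Finally, exact validity rests on the conditional independence in~\eqref{eq:model}. Extending the results to correlated genes and to count data would bring them closer to practice.

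\appendix
\section{Proofs}\label{sec:proofs}

Let $g$ be the standard normal density and $\bm\varepsilon\sim N(0,I_n)$. Constants $c,C>0$ may change from line to line. They depend only on $\varphi_0$ in Section~\ref{sec:pf1}, and only on $(\varphi_0,V,K)$ in Sections~\ref{sec:pfa} and~\ref{sec:pfb}. Since $\alpha\le1/4$, we have $\ell>1$ and $c\sqrt\ell\le z\le\sqrt{2\ell}$. The law of $\bm X$ does not depend on $\mu$.

For nonnegative vectors with $\bm w\neq0$ and any $\lambda>0$, the inequality $1-\cos\le1-\cos^2$ gives
\begin{equation}\label{eq:cosbound}
1-\cos(\bm v,\bm w)\le\|\lambda\bm v-\bm w\|^2/\|\bm w\|^2.
\end{equation}
If $\bm v=0$ the right side is $1$, so the bound also covers the convention in~\eqref{eq:linear}. For $k>0$ and $t\geq0$, define
\[
G_k(t)=\E\big[(e^{t\varepsilon_1-t^2/2}-k)_+\big].
\]

\subsection{Proof of Proposition~\ref{prop:envelope}}\label{sec:pf1}

\subsubsection{Main proof}

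We use two lemmas, proved in the next subsection. The first allows dependence within blocks, which is needed for Theorem~\ref{thm:main}(b).

\begin{lemma}\label{lem:dual}
Partition $\{1,\dots,n\}$ into blocks $J_j$. Let $\theta_j\in\{-1,1\}$ be independent with means $\bar\theta_j$. Given $\theta$, let $Z_i\sim\textnormal{Ber}(w_i)$ independently, where $w_i=m_i+\theta_j\Delta_i$ for $i\in J_j$ and $m_i,\Delta_i$ are fixed. Let $\bm Y=\mu\bm Z+\bm\varepsilon$ with $\bm\varepsilon$ independent of $(\theta,\bm Z)$. Put
\[
\bar{\bm w}=\E[\bm Z],\qquad\bar S=\mu\|\bar{\bm w}\|,\qquad Q_j=\sum_{i\in J_j}\Delta_i^2,\qquad A_j=\sum_{i\in J_j}\bar w_i\Delta_i,\qquad R=\mu^2\Big(\sum_jA_j^2\Big)^{1/2}.
\]
If $\bar S>0$, then for every test $\phi:\mathbb R^n\to[0,1]$ and every $k>0$,
\[
\E[\phi(\bm Y)]-k\E[\phi(\bm\varepsilon)]\le G_k(\bar S)+\mu^2+\frac{n\mu^4+8\mu^4\sum_jQ_j^2+R}{\bar S}.
\]
\end{lemma}

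\begin{lemma}\label{lem:G}
Let $s>0$ and $k=e^{sz-s^2/2}$. For all $t\ge0$, with an absolute constant $C$,
\[
k\alpha+G_k(t)\le\Phi(s-z)+g(s-z)(t-s)+C(1+1/s)(t-s)^2.
\]
\end{lemma}

We may assume $\delta_n\le1$. Put $\I=\E[w^2]\in[\varphi_0^2,1]$, $s=\mu\sqrt{n\I}=\sqrt n\mu\varphi\psi_*$ and $S=\mu\|\bm w\|$. Then $\E[S^2]=s^2$ and $\Var[S^2]\le n\mu^4\I=\mu^2s^2$. Since $|S-s|\le|S^2-s^2|/s$,
\begin{equation}\label{eq:S}
\E(S-s)^2\le\mu^2,\qquad 0\le s-\E S=\frac{\E(S-s)^2}{2s}\le\frac{\mu^2}{2s},\qquad\Prob[S<s/2]\le\frac4{n\I}.
\end{equation}
Let $\mu_1$ be the value of $\mu$ at which $s=z+\sqrt{2\log n}$. For $\mu\le\mu_1$, each of $\mu^2$, $\mu^2/s$, $n\mu^4/s$ and $1/n$ is at most $C\delta_n$. For $\mu\ge\mu_1$, we have $\Phi(s-z)\ge1-1/n$.

\emph{Upper bound on power.} Let $\mu\le\mu_1$, let $k$ be as in Lemma~\ref{lem:G}, and let $\E_{P,0}[\phi]\le\alpha$. On $\{S\ge s/2\}$, apply Lemma~\ref{lem:dual} conditionally on $\bm X$ with all $\Delta_i=0$. Elsewhere, bound its left side by $1$. Taking expectations gives
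\[
\E_{P,\mu}[\phi]\le k\alpha+\E G_k(S)+\mu^2+2n\mu^4/s+\Prob[S<s/2]\le\Phi(s-z)+C\delta_n,
\]
by Lemma~\ref{lem:G} and~\eqref{eq:S}. For $\mu>\mu_1$ the final bound is trivial. Hence $\beta^*(P,\mu)\le\Phi(s-z)+C\delta_n$ for all $\mu$.

\emph{Lower bound on power.} For any test define
\[
\Lambda_\mu(\phi)=\big(\Phi(S-z)-\E_{P,\mu}[\phi\mid\bm X]\big)_+\in[0,1].
\]
For $\mu\le\mu_1$, Taylor's theorem and~\eqref{eq:S} give $\E\Phi(S-z)\ge\Phi(s-z)-C\delta_n$. If $\phi$ is nondecreasing in each $Y_i$, its power at any $\mu>\mu_1$ is at least its power at $\mu_1$. Such a test therefore satisfies, for all $\mu>0$,
\begin{equation}\label{eq:powerlower}
\E_{P,\mu}[\phi]\ge\Phi(s-z)-C\delta_n-\sup_{0<t\le\mu_1}\E\Lambda_t(\phi),
\end{equation}
and consequently
\begin{equation}\label{eq:reduction}
\Sh(\phi;P)\le\sup_{0<\mu\le\mu_1}\E\Lambda_\mu(\phi)+C\delta_n.
\end{equation}

Now let $\bm u=\bm v/\|\bm v\|$ and $x=\cos(\bm v,\bm w)$. Given $\bm X$, the variable $\mu\ip{\bm u}{\bm Z}$ has mean $Sx$ and variance at most $\mu^2/4$. Taylor's theorem gives
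\[
\E_{P,\mu}[\phi_{\bm v}\mid\bm X]=\E[\Phi(\mu\ip{\bm u}{\bm Z}-z)\mid\bm X]\ge\Phi(Sx-z)-\mu^2.
\]
Also $\Phi(S-z)-\Phi(Sx-z)\le(z+2)(1-x)$. This is trivial if $x<1/2$. Otherwise the left side is $\int_x^1Sg(St-z)\,dt$, and the integrand is at most $2\sup_{y\geq 0}yg(y-z)\le z+1$. Thus
\begin{equation}\label{eq:Lambda}
\Lambda_\mu(\phi_{\bm v})\le(z+2)(1-\cos(\bm v,\bm w))+\mu^2.
\end{equation}
With~\eqref{eq:reduction} this proves~\eqref{eq:cosine}. Taking $\phi=\phi_{\bm w}$ in~\eqref{eq:powerlower} completes the proof of~\eqref{eq:envelope}.\qed

\subsubsection{Proofs of supporting lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $\bm u=\bar{\bm w}/\|\bar{\bm w}\|$ and $\varepsilon_0=\ip{\bm u}{\bm\varepsilon}$, and let $\perp$ denote projection orthogonal to $\bm u$. Then
\[
\ip{\bm u}{\bm Y}=\bar S+a_1+a_2+\varepsilon_0,\qquad a_1=\mu\ip{\bm u}{\bm w-\bar{\bm w}},\qquad a_2=\mu\ip{\bm u}{\bm Z-\bm w}.
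\]

\emph{Step 1: removing $a_1$ and $a_2$.} Put $h(x,\bm y)=\E\phi(\bm y+(\bar S+x+\varepsilon_0)\bm u)$. Its first two derivatives in $x$ are bounded by $1$, since $\int|g'|\le1$ and $\int|g''|\le1$. As $\varepsilon_0$ is independent of $(\theta,\bm Z,\bm Y^\perp)$,
\[
\E\phi(\bm Y)=\E h(a_1+a_2,\bm Y^\perp)\le\E h(0,\bm Y^\perp)+\E|a_1|+\E[a_2\,\partial_xh(0,\bm Y^\perp)]+\tfrac12\E a_2^2.
\]
Here $a_1=\mu^2\sum_j(\theta_j-\bar\theta_j)A_j/\bar S$, so $\E|a_1|\le R/\bar S$. Also $\E a_2^2\le\mu^2/4$. Next,
\[
\E[a_2\mid\bm Y,\theta]=\mu\sum_iu_i\{\omega(w_i,\mu,Y_i)-w_i\}.
\]
Given $\theta$, the terms in braces are independent and centered. The map $y\mapsto\omega(w_i,\mu,y)$ is $\mu/4$-Lipschitz with values in $[0,1]$. Each term therefore has variance at most $\min\{(\mu^2/16)(1+\mu^2/4),1/4\}\le\mu^2/8$. It follows that $\E[a_2\,\partial_xh(0,\bm Y^\perp)]\le\mu^2/\sqrt8$, and so
\begin{equation}\label{eq:step1}
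\E\phi(\bm Y)\le\E h(0,\bm Y^\perp)+\mu^2+R/\bar S.
\end{equation}

\emph{Step 2: the value of the orthogonal component.} Let $\rho$ be the density of the law of $\bm Y^\perp$ with respect to that of $\bm\varepsilon^\perp$. Then
\[
\E h(0,\bm Y^\perp)-k\E\phi(\bm\varepsilon)=\E\big[\phi(\bm\varepsilon)\{\rho(\bm\varepsilon^\perp)e^{\bar S\varepsilon_0-\bar S^2/2}-k\}\big]\le\E H(\rho(\bm\varepsilon^\perp)),
\]
where $H(r)=\E(re^{\bar S\varepsilon_0-\bar S^2/2}-k)_+$. We have $H'(r)=\Phi(\bar S/2+\log(r/k)/\bar S)$, so $H''(r)\le1/(\bar Sr)$. Integrating twice from $1$ gives
\[
H(r)\le G_k(\bar S)+H'(1)(r-1)+(r\log r-r+1)/\bar S.
\]
Since $\E\rho(\bm\varepsilon^\perp)=1$, we obtain
\begin{equation}\label{eq:step2}
\E h(0,\bm Y^\perp)-k\E\phi(\bm\varepsilon)\le G_k(\bar S)+\operatorname{KL}(\bm Y^\perp\,\|\,\bm\varepsilon^\perp)/\bar S,
\end{equation}
where $\operatorname{KL}$ is the Kullback--Leibler divergence between the laws.

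\emph{Step 3: bounding the divergence.} Let $(\theta',\bm Z')$ be an independent copy of $(\theta,\bm Z)$. Data processing, the bound $\operatorname{KL}\le\log(1+\chi^2)$ and Gaussian integration give
\[
\operatorname{KL}(\bm Y^\perp\,\|\,\bm\varepsilon^\perp)\le\operatorname{KL}(\bm Y\,\|\,\mu\bar{\bm w}+\bm\varepsilon)\le\log\E\exp\big(\mu^2\ip{\bm Z-\bar{\bm w}}{\bm Z'-\bar{\bm w}}\big).
\]
Given $(\theta,\theta')$, the $n$ summands of the inner product are independent and lie in $[-1,1]$. Their means add to $\sum_j(\theta_j-\bar\theta_j)(\theta_j'-\bar\theta_j)Q_j$. The factors multiplying $Q_j$ are independent, centered and lie in $[-4,4]$. Two applications of Hoeffding's lemma bound the last display by $n\mu^4/2+8\mu^4\sum_jQ_j^2$. Combine this with~\eqref{eq:step1} and~\eqref{eq:step2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:G}]
For $t>0$ put $x=t/2-(\log k)/t$. Then
\[
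G_k(t)=\Phi(x)-k\Phi(x-t),\qquad G_k'(t)=g(x),\qquad G_k''(t)=-xg(x)(1-x/t).
\]
At $t=s$ we have $x=s-z$, so $k\alpha+G_k(s)=\Phi(s-z)$. On $[s/2,\infty)$ we have $|G_k''|\le C(1+1/s)$, and Taylor's theorem applies. For $0\le t<s/2$, the bound $0\le G_k'\le1$ shows that the first-order remainder is at most $|t-s|\le2(t-s)^2/s$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hist}}

The size is $\alpha$ because the weights depend only on $\bm X$. Let $f_n(\gamma)$ be the conditional expectation of $f(\gamma)$ given the interval containing $\gamma$. The partitions are nested and generate the Borel sets, so $\E(f_n(\gamma)-f(\gamma))^2\to0$ by martingale convergence.

The vector $\tilde{\bm f}$ is the orthogonal projection of $\bm Y'$ onto a $\bm\gamma$-measurable space of dimension at most $\sqrt n$ that contains $(f_n(\gamma_i))_i$. Given $\bm\gamma$, the $Y_i'$ are independent with means $f(\gamma_i)$ and variances at most $1+\nu^2/4$. By exchangeability,
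\[
\E(\tilde f_1-f(\gamma_1))^2=\frac1n\sum_i\E(\tilde f_i-f(\gamma_i))^2\le\frac{1+\nu^2/4}{\sqrt n}+\E(f_n(\gamma)-f(\gamma))^2\to0.
\]
Also $\tilde\nu\to\nu\ne0$ in probability. Since $\omega$ is continuous and bounded on $[0,1]\times\mathbb R^2$, we get $n^{-1}\E\|\bm v-\bm w\|^2=\E(v_1-w_1)^2\to0$. Moreover $\|\bm w\|^2/n\to\E[w^2]>0$ in probability. By~\eqref{eq:cosbound} and bounded convergence, $\E[1-\cos(\bm v,\bm w)]\to0$. Proposition~\ref{prop:envelope} now shows that the shortcoming vanishes and that the power at $\mu=h/\sqrt n$ tends to $\Phi(h\varphi\psi_*-z)$. The naive test has limiting power $\Phi(h\varphi-z)$, so the relative efficiency is $\psi_*^2$.\qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{sec:pfa}

\subsubsection{Main proof}

\begin{lemma}\label{lem:cone}
(i) The critical value satisfies $z\le q\le z+C\ell^{-1/6}$.

(ii) Let $0\neq\bm f\in\mathcal C_d$, and let $\bm\xi$ have independent centered sub-Gaussian coordinates with variance proxy $1+K^2/4$. The projection $\Pi$ onto $\mathcal C_d$ satisfies $\E\|\Pi(\bm f+\bm\xi)-\bm f\|^2\le C(1+\|\bm f\|^{2/3})$.
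\end{lemma}

\begin{lemma}\label{lem:W}
Let $W(a,t,y)=t\,\omega(a/t,t,y)$. If $0<\nu\le t\le K'$, $a\in[0,\nu]$ and $a'\in[0,t]$, then, with $C$ depending only on $K'$,
\[
|W(a',t,y)-W(a,\nu,y)|\le Ce^{C|y|}\{|a'-a|+\nu(t-\nu)\}.
\]
\end{lemma}

Put $N=n\nu^2$. Since $n\ge\ell^3$ and $N\le K^2n$, we have $\delta_n\le C\sqrt\ell\,n^{-2/3}\le Cr_n$. The tests $\phi^*$ and $\phi_\cone$ are nondecreasing in each $Y_i$. By~\eqref{eq:reduction}, it suffices to bound $\E\Lambda_\mu$ by $Cr_n$ for $\mu\le\mu_1$.

Write $\pi_i=\pi(\gamma_i)$ and $f_i=\nu\pi_i$. Given $\bm\gamma$, the sorted observations are still independent. Let $\mathcal E_0$ be the event that the $\pi_i$ average at least $\varphi_0/4$ over the odd indices and over the even indices. By Chebyshev's inequality, $\sum_i\pi_i\ge n\varphi_0/2$ with probability at least $1-C/n$. The odd and even sums differ by at most $V+1$. Hence $\Prob[\mathcal E_0^c]\le C/n$ when $C_0$ is large. On $\mathcal E_0$, the vector $\bm\pi$ and its two subvectors lie in their cones, because each has variation at most $V=\kappa\varphi_0/4$.

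\emph{The cone test when $N\le16\ell/\varphi_0^2$.} On $\mathcal E_0$ we have $\phi_\cone\ge\ind(\ip{\bm\pi}{\bm Y}>q\|\bm\pi\|)$. The conditional density of $\ip{\bm\pi}{\bm Y}/\|\bm\pi\|$ is bounded by $1$, so on this event
\[
\Lambda_\mu(\phi_\cone)\le q-z+\Lambda_\mu(\phi_{\bm\pi}).
\]
The logistic function is $1/4$-Lipschitz, so $|w_i-\pi_i|\le|\nu Y_i'-\nu^2/2|/4$ and $\E\|\bm w-\bm\pi\|^2\le Cn\nu^2$. On $\mathcal E_0$ we also have $\|\bm\pi\|^2\ge cn$. Apply~\eqref{eq:cosbound} with $\|\bm\pi\|^2$ in the denominator, then~\eqref{eq:Lambda} and Lemma~\ref{lem:cone}(i). Since $\nu^2\le C\ell/n$,
\begin{equation}\label{eq:weak}
\E\Lambda_\mu(\phi_\cone)\le C(\ell^{-1/6}+\sqrt\ell\,\nu^2+\delta_n)\le Cr_n.
\end{equation}
This includes the assertion for $\nu=0$.

\emph{The plug-in test when $N\ge\ell$.} The test and $\bm w$ are unchanged under $(\nu,\bm Y')\mapsto(-\nu,-\bm Y')$, so assume $\nu>0$. In this part all estimates are computed without the sign change in Step~1. They agree with the actual estimates on the event $\mathcal E_1$ below.

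Let $U=n^{-1}\sum_i(Y_i'^2-1-\nu Y_i')$, so that $\tilde\nu-\nu=U/\bar Y'$. Its summands are centered with bounded fourth moments, so $\E U^4\le C/n^2$. Define
\[
\mathcal E_1=\big\{|\bar Y'-\varphi\nu|\le\varphi\nu/2\big\}\cap\big\{|U|\le\bar Y'(n\bar Y'^2)^{-1/3}\big\}.
\]
The first event fails with probability at most $C/N$. When it holds, $\bar Y'(n\bar Y'^2)^{-1/3}\ge cn^{-1/2}N^{1/6}$. Markov's inequality for $U^4$ therefore gives $\Prob[\mathcal E_1^c]\le CN^{-2/3}$. On $\mathcal E_1$,
\[
\nu\le\hat\nu\le\nu+CN^{-1/3}\le C.
\]
There $\hat\nu\hat w_i=W(\min(\hat f_i,\hat\nu),\hat\nu,Y_i')$, while $\nu w_i=W(f_i,\nu,Y_i')$. Truncation at $\hat\nu\ge f_i$ cannot increase the distance to $f_i$. By Lemma~\ref{lem:W},
\begin{equation}\label{eq:werror}
|\hat\nu\hat w_i-\nu w_i|\,\ind_{\mathcal E_1}\le Ce^{C|Y_i'|}\big(|\hat f_i-f_i|+\nu N^{-1/3}\big).
\end{equation}

Condition on $\bm\gamma$ in $\mathcal E_0$. The errors $Y_i'-f_i$ satisfy the assumption of Lemma~\ref{lem:cone}(ii), and both subvectors of $\bm f$ have squared norm at most $N$. Each index occurs as $i'$ at most twice, and $\sum_i(f_{i'}-f_i)^2\le2\nu^2V$. Hence $\E[\|\hat{\bm f}-\bm f\|^2\mid\bm\gamma]\le CN^{1/3}$. The estimate $\hat f_i$ uses only indices of the opposite parity, so it is conditionally independent of $Y_i'$. Squaring and summing~\eqref{eq:werror} therefore gives
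\[
\E\big[\|\hat\nu\hat{\bm w}-\nu\bm w\|^2\,\ind_{\mathcal E_0\cap\mathcal E_1}\big]\le CN^{1/3}.
\]
By~\eqref{eq:S}, $\|\nu\bm w\|^2\ge cN$ with probability at least $1-C/n$. Thus~\eqref{eq:cosbound} gives $\E[1-\cos(\hat{\bm w},\bm w)]\le CN^{-2/3}$ for the actual weights. By~\eqref{eq:Lambda},
\begin{equation}\label{eq:strong}
\E\Lambda_\mu(\phi_\plug)\le C(\sqrt\ell\,N^{-2/3}+\delta_n)\le Cr_n.
\end{equation}

\emph{Choosing between the tests.} The quantity $\Lambda_\mu(\phi^*)$ equals $\Lambda_\mu$ of the selected test and lies in $[0,1]$. The variable $\sqrt n(\bar Y'-\varphi\nu)$ is sub-Gaussian with variance proxy $1+K^2/4$.
\begin{itemize}
\item If $N<\ell$, then $\phi_\plug$ is selected with probability at most $2e^{-c\ell}\le Cr_n$, and~\eqref{eq:weak} applies.
\item If $N>16\ell/\varphi_0^2$, then $\phi_\cone$ is selected with probability at most $2e^{-cN}\le Cr_n$, and~\eqref{eq:strong} applies.
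\item Otherwise both~\eqref{eq:weak} and~\eqref{eq:strong} apply, and we add them.
\end{itemize}
In each case $\E\Lambda_\mu(\phi^*)\le Cr_n$.\qed

\subsubsection{Proofs of supporting lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
We use two standard facts. First, monotone functions with values in $[0,1]$ have $L^2$ covering numbers at most $e^{C/t}$ at radius $t$, for every probability measure \citep[Theorem~2.7.5]{VW}. Second, suppose a process on a metric space $T$ has increments with sub-Gaussian norm at most a constant times the distance, and let $\mathcal N(t)$ be the covering numbers of $T$. With probability at least $1-2e^{-x^2}$, its oscillation is at most $C\{\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt+x\operatorname{diam}T\}$ \citep[Theorem~8.1.6]{Vershynin}.

For $\bm v\in\mathcal S_d$, the vector $\sqrt d\,\bm v$ has average at most $1$ and variation at most $\kappa$. It is thus a difference of two nondecreasing vectors with entries in $[0,1+2\kappa]$. By the first fact, $\mathcal S_d$ has Euclidean covering numbers at most $e^{C/t}$, uniformly in $d$. By the second, for every $\bm u\in\mathcal S_d$ and $t>0$,
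\begin{equation}\label{eq:modulus}
M(t)\equiv\sup_{\bm v\in\mathcal S_d,\ \|\bm v-\bm u\|\le t}|\ip{\bm v-\bm u}{\bm\xi}|\quad\text{satisfies}\quad\E M(t)^2\le C\min(t,2).
\end{equation}

(i) The bound $q\ge z$ holds because $\mathcal S_n$ is a nonempty set of unit vectors. Cover $\mathcal S_n$ by at most $e^{C/t}$ balls of radius $t$ centered in $\mathcal S_n$. On each piece, $\sup\ip{\bm v}{\bm\varepsilon}$ is a $1$-Lipschitz function of $\bm\varepsilon$, with mean at most $C\sqrt t$ by~\eqref{eq:modulus}. Gaussian concentration and a union bound give $q\le C\sqrt t+\sqrt{2\ell+C/t}$. The choice $t=\ell^{-1/3}$ yields $q\le\sqrt{2\ell}+C\ell^{-1/6}$. Finally, the Mills ratio bound $\alpha\ge g(z)/(1+z)$ implies $2\ell-z^2\le C(1+\log\ell)$. Hence $\sqrt{2\ell}-z\le C(1+\log\ell)/\sqrt\ell\le C\ell^{-1/6}$.

(ii) Let $\bm u=\bm f/\|\bm f\|$, and let $\hat{\bm u}$ attain $T=\max_{\bm v\in\mathcal S_d}\ip{\bm v}{\bm f+\bm\xi}$. The projection is $T_+\hat{\bm u}$, so
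\[
\|\Pi(\bm f+\bm\xi)-\bm f\|\le\big|T-\|\bm f\|\big|+\|\bm f\|\|\hat{\bm u}-\bm u\|.
\]
The first term is at most $|\ip{\bm u}{\bm\xi}|+M(2)$, which has bounded second moment. For the second term put $t=\|\bm f\|^{-2/3}$ and
\[
\Gamma=\sup_{\bm v\in\mathcal S_d}\frac{|\ip{\bm v-\bm u}{\bm\xi}|}{\max(\|\bm v-\bm u\|,t)}\le\sum_{j\ge0}\frac{M(2^jt)}{2^{j-1}t}.
\]
By~\eqref{eq:modulus} and Minkowski's inequality, $\E\Gamma^2\le C/t$. Optimality of $\hat{\bm u}$ gives $\frac12\|\bm f\|\|\hat{\bm u}-\bm u\|^2\le\ip{\hat{\bm u}-\bm u}{\bm\xi}$. Hence $\|\hat{\bm u}-\bm u\|\le\max(t,2\Gamma/\|\bm f\|)$, and $\|\bm f\|^2\E\|\hat{\bm u}-\bm u\|^2\le\|\bm f\|^2t^2+C/t\le C\|\bm f\|^{2/3}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:W}]
Put $e(t)=\exp(ty-t^2/2)$ and $\bar e(t)=(e(t)-1)/t=\int_0^1e'(xt)\,dx$. Then $W=ae/(1+a\bar e)$. For $0\le a\le t\le K'$, the denominator is at least $\min(1,e(t))$. Its reciprocal and the functions $e,|e'|,|\bar e'|$ are all at most $C\exp(C|y|)$. Therefore
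\[
|\partial_aW|=\frac{e}{(1+a\bar e)^2}\le C\exp(C|y|),\qquad
|\partial_tW|=a\,\Big|\frac{e'}{1+a\bar e}-\frac{ae\bar e'}{(1+a\bar e)^2}\Big|\le Ca\exp(C|y|).
\]
Move first from $(a,\nu)$ to $(a,t)$ and then to $(a',t)$. Both segments stay in the region where these bounds hold.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{sec:pfb}

We put a prior on $\pi$ whose fine structure neither the control nor the outcome can resolve. Lemma~\ref{lem:dual} then limits every test to roughly the power obtained by weighting with the posterior mean of $\bm w$. On average that vector is shorter than $\bm w$.

\subsubsection{The prior}

Let $N=n\nu^2$ and let $L\ge1$ be a large constant, chosen at the end. Until then, $c$, $C$ and the constants in $O(\cdot)$ do not depend on $L$. Put
\[
B=\lceil L(\ell+N)^{1/3}\rceil,\qquad\eta=1/(16B),\qquad\tau=z\eta^2.
\]
These definitions give
\begin{equation}\label{eq:small1}
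cr_n/L^2\le\tau\le C/L^2,\qquad(z^2+N)\eta^2/B\le C/L^3,\qquad L\le B\le CLn^{1/3}.
\end{equation}
They also give $\delta_n/\tau\le CL^2(\ell+\log^{3/2}n)/n^{1/3}$. If $C_0$ is large enough in terms of $L$, then $n\ge C_0\ell^3$ implies
\begin{equation}\label{eq:small2}
B\le n,\qquad n\eta^2\ge L,\qquad\delta_n\le\tau/L.
\end{equation}

Let $b$ be the $1/B$-periodic piecewise linear function with values $0,1,-1,0$ at $0,\frac1{4B},\frac3{4B},\frac1B$. Divide $[0,1]$ into $B$ equal cells. On each cell, $\int b=0$ and $\int b^2=1/(3B)$. For $\theta\in\{-1,1\}^B$ and $x$ in cell $j$, define
\[
\pi_\theta(x)=\pi_0(x)+\eta\theta_jb(x),\qquad\pi_0(x)=1/4+x/2.
\]
This function is continuous, has slopes in $[1/4,3/4]$, takes values in $[1/4,3/4]$, and integrates to $1/2$. Let $P_\theta$ have $\varphi=1/2$, with densities $2\pi_\theta$ for $F_1$ and $2(1-\pi_\theta)$ for $F_0$. Then $\gamma$ is uniform and $P_\theta$ belongs to the reduced class. From now on $\theta$ is uniformly distributed and expectations include it.

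Let $J_j$ be the set of observations with $\gamma_i$ in cell $j$. Put
\[
w_i^\pm=\omega(\pi_0(\gamma_i)\pm\eta b(\gamma_i),\nu,Y_i'),\qquad m_i=(w_i^++w_i^-)/2,\qquad\Delta_i=(w_i^+-w_i^-)/2.
\]
The likelihood of $\bm X$ factors over the cells, so the $\theta_j$ are independent given $\bm X$. Conditionally on $\bm X$ we are thus in the setting of Lemma~\ref{lem:dual}, with $\bar\theta_j=\E[\theta_j\mid\bm X]$. We use its notation.

\subsubsection{Moment estimates}

For $p\in[1/4,3/4]$ we have $\partial_p\omega=\omega(1-\omega)/\{p(1-p)\}$. The first two $p$-derivatives of $\omega$ are therefore uniformly bounded, and $\partial_p\omega(p,\nu,y)\ge c$ for $|y|\le1$. It follows that $c\eta|b(\gamma_i)|\ind(|Y_i'|\le1)\le|\Delta_i|\le C\eta$. Since $\Prob[|Y_i'|\le1\mid\gamma_i,\theta]\ge c$ and $|J_j|\sim\textnormal{Bin}(n,1/B)$,
\begin{equation}\label{eq:Q}
\E Q_j\ge cn\eta^2/B,\qquad\E Q_j^2\le C(n\eta^2/B)^2.
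\end{equation}

Let $p_j=\pi_0(j/B)$. On cell $j$, both $\pi_0\pm\eta b$ are within $C\eta$ of $p_j$. For $i\in J_j$ this gives
\[
4m_i\Delta_i=(w_i^+)^2-(w_i^-)^2=2\eta b(\gamma_i)\,\partial_p(\omega^2)(p_j,\nu,Y_i')+O(\eta^2).
\]
The law of $Y_i'$ given $(\gamma_i,\theta)$ is within $C\eta$ in total variation of the mixture with weight $p_j$. Because $b$ integrates to zero on the cell,
\[
\big|\E[m_i\Delta_i\ind(i\in J_j)\mid\theta]\big|\le C\eta^2/B.
\]
Given $\theta$, the sum $\sum_{i\in J_j}m_i\Delta_i$ thus has mean $O(n\eta^2/B)$ and variance $O(n\eta^2/B)$. Since $A_j=\sum_{i\in J_j}m_i\Delta_i+\bar\theta_jQ_j$, we deduce from~\eqref{eq:small1}--\eqref{eq:Q} that
\begin{equation}\label{eq:A}
\E\sum_jA_j^2\le C(n\eta^2+n^2\eta^4/B)\le Cn^2\eta^4/L.
\end{equation}

The same cancellation controls $\I_\theta\equiv\E[w^2\mid\theta]$. We have $\I_\theta=\int_0^1\Psi(\pi_\theta(x))\,dx$, where $\Psi(p)=p\int\omega(p,\nu,y)g(y-\nu)\,dy$ has a bounded second derivative. On cell $j$, $\Psi(\pi_\theta)=\Psi(\pi_0)+\eta\theta_j\Psi'(p_j)b+O(\eta^2)$. Hence
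\begin{equation}\label{eq:I}
|\I_\theta-\E\I_\theta|\le C\eta^2.
\end{equation}

Finally, $\E|\bar\theta_j|$ is the total variation distance between the laws of $\bm X$ given $\theta_j=1$ and given $\theta_j=-1$. The conditional density of $Y_i'$ is at least $g/4$, and $\int(g(y-\nu)-g(y))^2/g(y)\,dy=e^{\nu^2}-1$. Flipping $\theta_j$ with the other signs fixed therefore gives Kullback--Leibler divergence at most $16n\eta^2(e^{\nu^2}-1)/B\le C/L^3$. By Pinsker's inequality and convexity, $\E\bar\theta_j^4\le\E|\bar\theta_j|\le CL^{-3/2}$. For large $L$, Cauchy--Schwarz and~\eqref{eq:Q} now give
\begin{equation}\label{eq:postvar}
\E[(1-\bar\theta_j^2)Q_j]\ge cn\eta^2/B.
\end{equation}

\subsubsection{Comparison of powers}

Choose $\mu>0$ so that $n\mu^2\E\I_\theta=z^2$. As $1/4\le\I_\theta\le1/2$, the value $\mu^2$ has order $z^2/n$.

\emph{The oracle.} Put $s_\theta=\mu\sqrt{n\I_\theta}$. By~\eqref{eq:I}, $|s_\theta-z|\le C\tau$. Since $\E s_\theta^2=z^2$, we have $\E(s_\theta-z)=-\E(s_\theta-z)^2/(2z)$. Proposition~\ref{prop:envelope} and Taylor's theorem give
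\begin{equation}\label{eq:oracle}
\E\beta^*(P_\theta,\mu)\ge\tfrac12-C(\tau^2+\delta_n)\ge\tfrac12-C\tau/L.
\end{equation}

\emph{An arbitrary test.} With $S=\mu\|\bm w\|$, write
\[
S^2=\bar S^2+2\mu^2\sum_j(\theta_j-\bar\theta_j)A_j+D,\qquad D=\mu^2\sum_j(\theta_j-\bar\theta_j)^2Q_j.
\]
The middle term is centered given $\bm X$. By~\eqref{eq:A}, its second moment is at most $4\E R^2\le Cz^2\tau^2/L$. We have $0\le D\le Cz\tau$, and $\E D\ge cz\tau$ by~\eqref{eq:postvar}. Since $\E S^2=z^2$,
\begin{equation}\label{eq:short}
\E\bar S\le\sqrt{z^2-\E D}\le z-c\tau.
\end{equation}
Conditioning on $\theta$ gives $\Var[S^2]\le\mu^2z^2+\Var[s_\theta^2]\le\mu^2z^2+Cz^2\tau^2$. Therefore
\begin{equation}\label{eq:conc}
\E(\bar S-z)^2\le\E(\bar S^2-z^2)^2/z^2\le C(\mu^2+\tau^2)\le C\tau/L,\qquad\Prob[\bar S<z/2]\le C\tau/L.
\end{equation}

Let $\phi$ have size at most $\alpha$ under every $P_\theta$, so that its prior-averaged size is also at most $\alpha$. Put $k=e^{z^2/2}$. Apply Lemma~\ref{lem:dual} conditionally on $\bm X$ when $\bar S\ge z/2$, and bound its left side by $1$ otherwise. The prior-averaged power of $\phi$ is then at most
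\[
k\alpha+\E G_k(\bar S)+\Prob[\bar S<z/2]+\mu^2+\frac2z\Big(n\mu^4+8\mu^4\sum_j\E Q_j^2+\E R\Big).
\]
By Lemma~\ref{lem:G} with $s=z$, together with~\eqref{eq:short} and~\eqref{eq:conc}, the first three terms add to at most $\frac12-c\tau+C\tau/L$. By~\eqref{eq:small1}--\eqref{eq:A}, the remaining terms add to at most
\[
C\big(\delta_n+\tau z^2\eta^2/B+\tau/\sqrt L\big)\le C\tau/\sqrt L.
\]
Subtracting from~\eqref{eq:oracle} gives
\[
\max_\theta\Sh(\phi;P_\theta)\ge\big(c-C/\sqrt L\big)\tau.
\]
Fix $L$ so large that~\eqref{eq:postvar} holds and $C/\sqrt L\le c/2$, and then fix $C_0$ so that~\eqref{eq:small2} holds. The bound $\tau\ge cr_n/L^2$ in~\eqref{eq:small1} completes the proof.\qed

\end{document}
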